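# Noise-Free Learning Rates in the Presence of Outliers by Utilizing Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Safe control with learned dynamics rests on uniform error bounds, such as those for Gaussian and Student-t Process Regression. However, these bounds contain the noise level of the sensor, and a fixed fraction of outliers leaves an error that no number of one-step measurements can remove. In this work, we show that this limit disappears when the unknown dynamics can amplify small differences between states. For such systems, any transition can be measured to accuracy η in polylog(1/η) time steps, even if the sensor is biased, its output map is unknown and nearly half of its readings are outliers. Consequently, the dynamics can be learned at the rate of noise-free interpolation, up to logarithmic factors. Furthermore, for controllable and irreducible systems, we prove that this rate is attainable exactly when the propagation of uncertainty is unbounded. The results extend to a single trajectory up to a change of coordinates, and they yield control policies that respect safety margins far below the resolution of the sensor.**

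## I. Introduction

In learning-based control, an unknown model is estimated from noisy transitions, its error is bounded uniformly, and the bound is propagated along the planning horizon [2], [3]. Papadimitriou and Sojoudi [1] studied this procedure when the data contain outliers, using Student-t Process Regression (TPR) [4] to widen the confidence sets. Their work raises a basic question: how much of the propagated uncertainty is actually forced by a bad sensor?

For *one-step* data the answer is well understood. Recent bounds cover heavy-tailed noise [5] and are optimal for bounded noise [6]. With Gaussian noise, learning a function of $p$ variables and smoothness $s$ to accuracy $\epsilon$ takes about $\epsilon^{-p/s-2}$ samples [7], against $\epsilon^{-p/s}$ without noise. With a fixed fraction of arbitrary outliers, the error does not tend to zero [8]. Lower bounds of regression type are also known for prescribed trajectories of uncontrolled systems [9].

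It has long been observed that dynamics can expose what a sensor cannot resolve. Delchamps [10] extracted the state of a *known linear* system from quantized outputs. Beta-encoders [11] and robust phase estimation [12] recover a few parameters from unreliable readings, and chaos accelerates *parametric* estimation [13]. Polynomial chaotic systems can be recovered from corrupted data when the remaining data are exact [14]. In each case the form of the dynamics is given.

We treat the nonparametric case, in which the amplifier is itself unknown and must be found with the same bad sensor. Our contributions are *1)* a simulation of a perfect sensor with polylogarithmic overhead (Theorem 5.1), *2)* uniform error bounds with no noise term (Theorem 5.2), *3)* matching lower bounds and a characterization of when the noise-free rate is attainable (Theorems 5.7 and 5.9) and *4)* guarantees for a single trajectory and for control (Section VI). The shape of our recursion is borrowed from the Solovay–Kitaev algorithm [15].

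Notation: $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced matrix norm. Logarithms are to base 2. Boxes are compact and have nonempty interior. The box $\mathcal X_r$ is obtained by moving the faces of $\mathcal X$ outward by $r$, or inward if $r<0$. We write $\|g\|_{C^s}$ for the largest supremum norm of a partial derivative of order at most $s$. Constants $C$ may change between statements and depend only on the fixed parameters of the problem.

## II. Problem Formulation

We consider the system

$$x_{t+1}=f(x_t,u_t)+v_t,\qquad y_t=c(x_t)+w_t,\qquad f=h+g, \tag{1}$$

with state $x_t\in\mathbb R^d$, output $y_t\in\mathbb R^{n_y}$ and input $u_t$ in a box $\mathcal U\subset\mathbb R^{n_u}$. We write $z=(x,u)$ and $p=d+n_u$. The function $h$ is known and may be zero, while $g$ and $c$ are unknown. The operating region is a box $\mathcal X\subset\mathbb R^d$.

A *word* $\omega$ is a finite, possibly empty, sequence of inputs. We denote by $\Phi_\omega(a)$ the undisturbed state reached from $a$ under $\omega$, and by $J_\omega(a)$ its Jacobian with respect to $a$.

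In an *experiment*, the learner chooses an initial state in $\mathcal X_\rho$, for a fixed $\rho\in(0,1]$, and applies a word. A word of length $\ell$ costs $\ell+1$ time steps. The disturbances $v_t$ and the error in setting the initial state are bounded by $\bar v$. The data of [1] correspond to $\bar v=0$, $c(x)=x$ and words of length one. The constants in the following assumptions are known to the learner.

**Assumption 2.1:** There are $\sigma>0$ and $\gamma\in(0,1/2)$ such that, conditionally on the past and the current state, each coordinate of the noise satisfies

$$\mathbb P(w_{t,i}>\sigma)\le\tfrac12-\gamma,\qquad \mathbb P(w_{t,i}<-\sigma)\le\tfrac12-\gamma .$$

This allows an adversarial bias of size $\sigma$ together with arbitrary outliers of probability $1/2-\gamma$. Gaussian or Student-t noise with a bounded, state-dependent scale satisfies it for every $\sigma>0$, with a suitable $\gamma$.

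**Assumption 2.2:** The functions $f$, $\partial_xf$ and $c$ are $L$-Lipschitz, where $L\ge2$.

Suppose that $\omega,\omega'$ have length $t$, that their entries differ by at most $\theta$, and that $|a-b|\le\theta$. Induction and the chain rule give

$$|\Phi_\omega(a)-\Phi_{\omega'}(b)|\le L^t\theta,\qquad \|J_\omega(a)-J_{\omega'}(b)\|\le L^t\sum_{i<t}L^i\theta\le L^{2t}\theta, \tag{2}$$

and therefore

$$|\Phi_\omega(b)-\Phi_\omega(a)-J_\omega(a)(b-a)|\le L^{2t}|a-b|^2. \tag{3}$$

**Assumption 2.3:** There is an integer $T$ such that, for all $a\in\mathcal X$ and $b\in\mathbb R^d$, some word $\omega$ of length at most $T$ satisfies the following.

(i) If $|a-b|\le\rho$, then $\Phi_\omega(a)\in\mathcal X_{-\rho}$ and $|\Phi_\omega(a)-\Phi_\omega(b)|\ge2|a-b|$.

(ii) If $|a-b|>\rho$, then $|c(\Phi_\omega(a))-c(\Phi_\omega(b))|\ge5\sigma$.

The words may depend on $a$, $b$, $f$ and $c$, and the learner does not know them. When $c(x)=x$ and $\sigma\le\rho/5$, part (ii) holds with the empty word. Section V-A shows that, for controllable and irreducible systems, a single unstable equilibrium is enough for part (i).

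Our objective is to estimate $g$ uniformly on a box $D\subset\mathcal X\times\mathcal U$ with $f(D)\subset\mathcal X$, using as few time steps as possible.

## III. Model Estimation

### A. Regression

Given points $Z=(z_1,\dots,z_n)$, a vector $Y$ of labels for one coordinate of $g$, a kernel $k$ with Gram matrix $K$ and a parameter $\lambda>0$, let

$$\mu_n(z)=k(Z,z)^T(K+\lambda^2\mathbb I_n)^{-1}Y, \tag{4a}$$

$$P_n(z)^2=k(z,z)-k(Z,z)^T(K+\lambda^2\mathbb I_n)^{-1}k(Z,z). \tag{4b}$$

Here $\mu_n$ is the posterior mean of both Gaussian Process Regression and TPR, and the TPR variance is a data-dependent multiple of $P_n^2$. Ordinarily $\lambda$ reflects the noise level. We keep these formulas and change how the labels are measured, so that $\lambda$ can be taken as small as desired.

### B. Locators and Frames

A *prepared state* is a point $a=\Phi_\omega(x_0)$ specified by a known pair $(x_0,\omega)$ with $x_0\in\mathcal X_\rho$. Its *depth* is the length of $\omega$. The learner can reproduce $a$ without knowing its coordinates. A *query* on $a$ returns any vector within $9\sigma/8$ of $c(a)$. Queries will be implemented by medians of repeated experiments.

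**Definition 3.1:** An *$\eta$-locator* is a procedure that uses queries to map each prepared state $a\in\mathcal X$ to a point within $\eta$ of $a$. A finite set $\Omega$ of words of length at most $H$ is an *$(H,G)$-frame at $a$* if

$$\Phi_\omega(a)\in\mathcal X_{-\rho/2}\quad\forall\omega\in\Omega,\qquad \max_{\omega\in\Omega}|J_\omega(a)e|\ge G|e|\quad\forall e\in\mathbb R^d .$$

An *$(H,G)$-framer* uses queries to map each prepared state $a\in\mathcal X$ to such a frame with at most $d$ words. The pair $(H,\eta)$ is *compatible* if

$$4dL^{2H}\sqrt\eta\le\rho. \tag{5}$$

The following algorithm improves a locator by running the unknown state and a known reference state through the same words.

> **Algorithm 1: Refinement**
>
> Given a prepared state $a\in\mathcal X$, a locator $\mathrm{Loc}$ and a framer
>
> 1. Set $b=\mathrm{Loc}(a)$ and obtain a frame $\Omega$ at $a$.
> 2. For each $\omega\in\Omega$, estimate $J_\omega(a)$ by $\hat J_\omega$ as in Lemma 5.3, and set $r_\omega=\mathrm{Loc}(\Phi_\omega(a))-\mathrm{Loc}(\Phi_\omega(b))$.
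> 3. Find $\hat e$ minimizing $\max_{\omega\in\Omega}|r_\omega-\hat J_\omega e|$ over $e\in\mathbb R^d$.
>
> Return $b+\hat e$

## IV. Amplification Motivation

We first describe the idea informally for $f(x,u)=2\tanh x+u$. Like the system simulated in [1], it has two attracting equilibria separated by a repelling one. Starting from an unknown state $a$, apply an input $u$, then apply zeros, and observe which attractor is reached. A very poor sensor suffices for this. Bisection finds the input that balances $a$ on the repelling equilibrium. A second bisection finds the known initial state that is balanced by the same input, and this state is close to $a$. Accuracy $\eta$ takes $O(\log(1/\eta))$ decisions.

In higher dimensions this argument breaks down. A saddle amplifies only some directions, and the others must be turned by the unknown nonlinearity. The useful words depend on the state and may be exponentially rare. Moreover, a long word acts linearly only on differences that may be too small for it to make visible. We therefore alternate between two tasks: a precise locator finds longer frames, and longer frames produce a more precise locator. Each round doubles the number of correct digits and multiplies the cost by a constant.

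## V. Theoretical Analysis

This section contains the main results. The first concerns a single transition and the second gives the uniform error bounds.

**Theorem 5.1:** Let Assumptions 2.1–2.3 hold. There are a constant $C$ and an algorithm with the following property. Let $\eta,\delta\in(0,1/2]$, let $\bar v\le\eta^C$, and let $z\in\mathcal X\times\mathcal U$ satisfy $f(z)\in\mathcal X$. Then the algorithm returns $\hat f_z$ with

$$\mathbb P\big(|\hat f_z-f(z)|\le\eta\big)\ge1-\delta,$$

using at most $C\log^C(1/\eta)\log(1/\delta)$ time steps, in experiments of length at most $C\log(1/\eta)$.

**Theorem 5.2:** Let Assumptions 2.1–2.3 hold, let $\bar v=0$ and let $\epsilon,\delta\in(0,1/2]$.

(a) Suppose that each coordinate $g_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. Fix any $z_1,\dots,z_n\in D$ and any $\lambda>0$, and let $\eta=\min\{1/2,\lambda B/\sqrt n\}$. In $Cn\log^C(1/\eta)\log(n/\delta)$ time steps one obtains labels for which

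$$\mathbb P\big(|g_i(z)-\mu_{n,i}(z)|\le\sqrt2\,BP_n(z),\ \forall z\in D,\ \forall i\big)\ge1-\delta .$$

(b) Suppose that $\|g\|_{C^s}\le B$ on $D$, for an integer $s\ge2$. An estimate with $\sup_D|\hat g-g|\le\epsilon$ is obtained with probability at least $1-\delta$ in

$$C\epsilon^{-p/s}\log^C(1/\epsilon)\log(1/\delta)$$

time steps.

(c) Suppose that $g$ extends holomorphically, with a known bound, to a fixed complex neighborhood of $D$. Then $C\log^C(1/\epsilon)\log(1/\delta)$ time steps suffice for the same guarantee.

Part (c) covers every ball in the RKHS of the squared exponential kernel [18], which is the kernel used in [1]. The proofs rely on four lemmas, in which all queries are assumed to be answered correctly.

**Lemma 5.3:** Let $(H,\eta)$ be compatible and let $a\in\mathcal X$ be prepared. Let $\omega$ have length at most $H$, with $\Phi_\omega(a)\in\mathcal X_{-\rho/2}$. Then $d+2$ calls to an $\eta$-locator produce a matrix $\hat J_\omega$ with $\|\hat J_\omega-J_\omega(a)\|\le1$.

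*Proof:* Let $\tau=\sqrt\eta$, $b_0=\mathrm{Loc}(a)$ and $b_i=b_0+\tau e_i$, where $e_1,\dots,e_d$ is the standard basis. All these points are within $2\tau$ of $a$. By (2) and (5), they lie in $\mathcal X_\rho$ and satisfy $|\Phi_\omega(b_i)-\Phi_\omega(a)|\le2L^H\tau\le\rho/2$. Hence each $\Phi_\omega(b_i)$ is a prepared state in $\mathcal X$. Define

$$\hat J_\omega e_i=\frac{\mathrm{Loc}(\Phi_\omega(b_i))-\mathrm{Loc}(\Phi_\omega(b_0))}{\tau}.$$

The exact difference quotient is the average of $J_\omega e_i$ over the segment from $b_0$ to $b_i$. By (2), it is within $2L^{2H}\tau$ of $J_\omega(a)e_i$. The locator adds an error of at most $2\eta/\tau=2\tau$. Every entry is thus accurate to $4L^{2H}\tau$, and (5) completes the proof. ∎

The next lemma reduces a frame to $d$ words. It uses the maximum determinant construction of barycentric spanners [16].

**Lemma 5.4:** Let $(H,\eta)$ be compatible and $G\ge2$. From an $(H,2dG)$-frame at a prepared state $a\in\mathcal X$, one can select an $(H,G)$-frame with at most $d$ words, using $d+2$ calls to an $\eta$-locator for each word of the given frame.

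*Proof:* Compute each $\hat J_\omega$ by Lemma 5.3, and let $\mathcal R$ be the collection of all rows of these matrices. Then $\max_{r\in\mathcal R}|re|\ge(2dG-1)|e|$ for every $e$, so the rows span $\mathbb R^d$. Choose $d$ rows $r_1,\dots,r_d$ whose determinant has the largest absolute value. By Cramer's rule, every row in $\mathcal R$ is a combination of them with coefficients in $[-1,1]$. Hence $\max_i|r_ie|\ge(2dG-1)|e|/d$. The words that supplied these rows satisfy

$$\max_\omega|J_\omega(a)e|\ge\Big(\frac{2dG-1}{d}-1\Big)|e|\ge(2G-2)|e|\ge G|e|. \qquad ∎$$

**Lemma 5.5:** Let $(H,\eta)$ be compatible and $G\ge2$. With an $\eta$-locator and an $(H,G)$-framer, Algorithm 1 is an $8\eta/(G-1)$-locator. It calls the framer once and the locator at most $6d^2$ times.

*Proof:* As in Lemma 5.3, the states $\Phi_\omega(a)$ and $\Phi_\omega(b)$ are prepared and lie in $\mathcal X$. Let $e=a-b$, so that $|e|\le\eta$. Adding the two locator errors, the remainder (3) and the error of $\hat J_\omega$ gives

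$$|r_\omega-\hat J_\omega e|\le2\eta+L^{2H}\eta^2+\eta\le4\eta .$$

The minimizer $\hat e$ satisfies the same bound. Therefore

$$(G-1)|\hat e-e|\le\max_{\omega\in\Omega}|\hat J_\omega(\hat e-e)|\le8\eta .$$

The number of locator calls is at most $1+d(d+4)\le6d^2$. ∎

The recursion is started by a finite search, whose cost does not depend on the final accuracy.

**Lemma 5.6:** (a) For each $\theta\in(0,\rho]$ there is a test that takes any prepared state $a\in\mathbb R^d$ and returns either nothing or a point within $\theta$ of $a$. It always returns a point if $a\in\mathcal X$, so it is a $\theta$-locator.

(b) For $G_0=32d$ and a constant $H_0$, there is an $(H_0,G_0)$-framer.

In both cases, the number of queries and the amount by which their depths exceed that of $a$ are bounded by constants, which in (a) depend on $\theta$.

*Proof:* (a) Let $T'=T(\lceil\log(\rho/\theta)\rceil+1)$. Suppose that $b\in\mathcal X$ and $|a-b|>\theta$. Apply Assumption 2.3(i) repeatedly, keeping the image of $b$ in $\mathcal X$, until the distance exceeds $\rho$, and then apply part (ii). This gives a word of length at most $T'$ with

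$$|c(\Phi_\omega(a))-c(\Phi_\omega(b))|\ge5\sigma. \tag{6}$$

Take finite $\tau$-nets of $\mathcal X$ and $\mathcal U$, where $L^{T'+1}\tau\le\sigma/8$. For every word $\omega$ of length at most $T'$ over the input net, query $\Phi_\omega(a)$, and query $\Phi_\omega(b)$ for every $b$ in the state net. Return any $b$ for which all pairs of answers differ by at most $19\sigma/8$.

If $a\in\mathcal X$, its nearest net point qualifies by (2). Conversely, if $b$ qualifies, the exact outputs differ by at most $37\sigma/8$ for net words. By (2), they differ by at most $39\sigma/8$ for all words of length at most $T'$. This excludes (6), so $|a-b|\le\theta$.

(b) Fix $a\in\mathcal X$ and a unit vector $e$. Apply Assumption 2.3(i) to $b=a+te$ and let $t\to0$. By (3) and the compactness of the set of words of length at most $T$, some such word has $\Phi_\omega(a)\in\mathcal X_{-\rho}$ and $|J_\omega(a)e|\ge2$. Repeating this $q=\lceil\log(2dG_0+1)\rceil$ times gives a word of length at most $H_0=qT$ with

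$$\Phi_\omega(a)\in\mathcal X_{-\rho},\qquad |J_\omega(a)e|\ge2dG_0+1. \tag{7}$$

Take a $\tau$-net of $\mathcal U$ with $L^{2H_0}\tau\le\rho/8$. For every net word of length at most $H_0$, run test (a) on $\Phi_\omega(a)$ with $\theta=\rho/8$. Keep the word if the test returns a point of $\mathcal X_{-3\rho/4}$. Every kept word ends in $\mathcal X_{-\rho/2}$.

By (2), rounding the word in (7) to the net gives a word that ends in $\mathcal X_{-7\rho/8}$, and is therefore kept, with $|J_\omega(a)e|\ge2dG_0$. The kept words thus form an $(H_0,2dG_0)$-frame. Apply Lemma 5.4, with a sufficiently accurate locator from (a). ∎

*Proof of Theorem 5.1:* Fix an integer $m\ge1$ such that $(H_0,2^{-m})$ is compatible. For $j\ge0$ define

$$H_j=2^jH_0,\qquad G_j=2d\cdot16^{2^j},\qquad \eta_j=2^{-m2^j}.$$

Since $L^{2H_j}\sqrt{\eta_j}=(L^{2H_0}\sqrt{\eta_0})^{2^j}$, every pair $(H_j,\eta')$ with $\eta'\le\eta_j$ is compatible. We also have

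$$G_j^2=2dG_{j+1},\qquad \frac{8}{G_j-1}\le2^{-2^j}. \tag{8}$$

We construct an $\eta_j$-locator and an $(H_j,G_j)$-framer by induction. Let $N_j$ bound the number of queries made by either one. Let $\ell_j$ bound the amount by which the depth of a query exceeds that of the given state. Lemma 5.6 provides the case $j=0$.

*The next locator.* Apply Lemma 5.5 $m$ times, each time with the level $j$ framer and the locator just constructed. By (8), the resulting accuracy is at most $\eta_j2^{-m2^j}=\eta_{j+1}$. Each application multiplies the bound on the number of queries by at most $7d^2$ and adds at most $H_j$ to the depth.

*The next framer.* Obtain a level $j$ frame $\Omega$ at $a$. For each $\omega\in\Omega$, obtain a level $j$ frame $\Omega_\omega$ at $\Phi_\omega(a)\in\mathcal X$. Consider the at most $d^2$ words formed by some $\omega\in\Omega$ followed by a word of $\Omega_\omega$. By the chain rule, they form an $(H_{j+1},G_j^2)$-frame at $a$. By (8), Lemma 5.4 with the new locator reduces it to an $(H_{j+1},G_{j+1})$-frame with at most $d$ words.

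The new framer makes at most $d+1$ calls to the old framer and $d^2(d+2)$ calls to the new locator. We may therefore take

$$N_{j+1}=QN_j,\qquad Q=5d^3(7d^2)^m,\qquad \ell_{j+1}=\ell_j+(m+2)H_j .$$

Let $j$ be the least integer with $2^j\ge\log(1/\eta)$. Then $\eta_j\le\eta$ and $2^j\le2\log(1/\eta)$. Apply the level $j$ locator to $f(z)$, which is a prepared state of depth one. It makes at most $N=N_0(2\log(1/\eta))^{\log Q}$ queries, each of depth at most $\ell=C_1\log(1/\eta)$ for a constant $C_1$.

*Implementing the queries.* Repeat the corresponding experiment an odd number $R$ of times and return the coordinatewise median of the final readings. The disturbances and the initial error change the noise-free output by at most $L\bar v\sum_{i\le\ell}L^i\le2L^{\ell+1}\bar v$. This is at most $\sigma/8$ when $\bar v\le\eta^C$ and $C$ is large enough.

An answer can then be wrong only if, in some coordinate, more than half of the noise values exceed $\sigma$, or more than half are below $-\sigma$. By Assumption 2.1 and the Azuma–Hoeffding inequality, this has conditional probability at most $2n_ye^{-2\gamma^2R}$. Let $R$ be the least odd integer with $R\ge\ln(2n_yN/\delta)/(2\gamma^2)$. Then all answers are correct with probability at least $1-\delta$.

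If a wrong answer makes some step undefined, the algorithm stops. In every case it uses at most $NR(\ell+1)$ time steps, which has the stated order. ∎

*Proof of Theorem 5.2:* For a design with $n$ points, apply Theorem 5.1 at each point with failure probability $\delta/n$, and subtract $h$. With probability at least $1-\delta$, all labels are within $\eta$ of the values of $g$. The remaining steps are standard.

(a) Let $\alpha=(K+\lambda^2\mathbb I_n)^{-1}k(Z,z)$ and $r=k(\cdot,z)-\sum_j\alpha_jk(\cdot,z_j)$. Expanding the RKHS norm gives $\|r\|_k^2+\lambda^2\|\alpha\|_2^2=P_n(z)^2$. The vector $e$ of label errors satisfies $\|e\|_2\le\lambda B$. Hence

$$|g_i(z)-\mu_{n,i}(z)|=|\langle g_i,r\rangle_k-\alpha^Te|\le B(\|r\|_k+\lambda\|\alpha\|_2)\le\sqrt2\,BP_n(z).$$

(b) Divide $D$ into $O(\tau^{-p})$ boxes with sides at most $\tau$. On each, use tensor polynomial interpolation at $s^p$ equispaced nodes. This operator has norm depending only on $s$ and $p$, and it reproduces the Taylor polynomial of degree $s-1$. The error is therefore at most $C(B\tau^s+\eta)$. Take $\tau$ of order $\epsilon^{1/s}$ and $\eta$ of order $\epsilon$.

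(c) Univariate interpolation at $q$ Chebyshev points has operator norm at most $q$. For functions that are holomorphic and uniformly bounded on a fixed neighborhood of the interval, its error is at most $Ce^{-q/C}$ [17, Theorems 8.2 and 15.2]. Applying it one axis at a time gives a total error of at most $Cq^p(e^{-q/C}+\eta)$. Take $q$ of order $\log(1/\epsilon)$ and $\eta$ of order $\epsilon q^{-p}$. ∎

### A. Lower Bounds and a Dichotomy

We now determine when such rates are possible. In this subsection $c(x)=x$, $\bar v=0$, $s\ge2$, the function $h$ satisfies Assumption 2.2, and $h(D)$ lies in the interior of $\mathcal X$. The maps $\Phi_\omega$ and $J_\omega$ refer to $h$. The propagation of uncertainty over $t$ steps is measured by

$$\Lambda_t=\sup\{\|J_\omega(x)\|:\ x\in\mathcal X,\ \omega\text{ of length }t\}.$$

Let $N^*(\epsilon)$ be the smallest budget of time steps with which some algorithm achieves $\sup_D|\hat g-g|\le\epsilon$ with probability at least $7/8$. This must hold for every $g$ with $\|g\|_{C^s}\le B$ on $\mathbb R^p$ and every noise obeying Assumption 2.1. The algorithm may be randomized, start experiments anywhere in $\mathcal X_1$, read all outputs and use feedback.

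**Theorem 5.7:** Let $B,\sigma>0$. The following hold for all sufficiently small $\epsilon$.

(a) $N^*(\epsilon)\ge C^{-1}\epsilon^{-p/s}$, even with a perfect sensor.

(b) If $\sup_t\Lambda_t<\infty$, then $N^*(\epsilon)\ge C^{-1}\epsilon^{-p/s-(s-1)/s}$.

(c) If $\sum_t\Lambda_t<\infty$, then $N^*(\epsilon)=\infty$. The same is true for every $h$ if the length of the experiments is bounded by a fixed number.

*Proof:* Fix a smooth $\chi:\mathbb R^p\to[0,1]$ supported in $[-1,1]^p$ with $\chi(0)=1$. Let $r=(3\epsilon\|\chi\|_{C^s}/B)^{1/s}$. For small $\epsilon$ we have $r\le\min\{1,\sigma\}$ and $h(D)\subset\mathcal X_{-3\epsilon}$. Moreover, $D$ contains $M\ge C^{-1}r^{-p}$ disjoint closed cubes of radius $2r$.

Run an algorithm with budget $N$ on $g=0$, without noise. For some cube, with center $z_*$, the number $V$ of transitions made from that cube has expectation at most $N/M$. The event $E=\{V\le2N/M\}$ therefore has probability at least $1/2$. Define

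$$g_*(z)=3\epsilon\,\chi((z-z_*)/r)\,e_1,$$

so that $\|g_*\|_{C^s}\le B$.

Let $x_t$ and $\tilde x_t$ be the trajectories of $h$ and $h+g_*$ under the same initial state and inputs. For the system $h+g_*$, choose the noise $w_t=x_t-\tilde x_t$ when this has norm at most $\sigma$, and $w_t=0$ otherwise. This noise obeys Assumption 2.1.

Use the same internal randomness for both systems, and suppose that $|\tilde x_t-x_t|\le\sigma$ at all times on $E$. Then, on $E$, the algorithm sees the same data and returns the same estimate. That estimate cannot be within $\epsilon$ of both $0$ and $g_*$. One of the two failure probabilities is then at least $1/4$, so the algorithm does not meet the requirement.

It remains to bound the deviation. Let $\tilde z_i=(\tilde x_i,u_i)$ and $\omega_i=(u_{i+1},\dots,u_{t-1})$. Telescoping gives

$$\tilde x_t-x_t=\sum_{i<t}\Big[\Phi_{\omega_i}\big(h(\tilde z_i)+g_*(\tilde z_i)\big)-\Phi_{\omega_i}\big(h(\tilde z_i)\big)\Big]. \tag{9}$$

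A term vanishes unless $|\tilde z_i-z_*|\le r$. In that case both arguments lie in the convex set $\mathcal X$, so the term has norm at most $3\epsilon\Lambda_{t-1-i}$.

(a) If $N<M/2$, then $V=0$ on $E$. The trajectories coincide and no noise is needed.

(b) Let $\Lambda=\sup_t\Lambda_t$ and suppose that $6\epsilon\Lambda N/M\le r$. We show by induction that $|\tilde x_t-x_t|\le r$ on $E$. If this holds before time $t$, each nonzero term of (9) has $|(x_i,u_i)-z_*|\le2r$. There are at most $V$ such terms, so $|\tilde x_t-x_t|\le3\epsilon\Lambda V\le r$. A successful algorithm therefore needs $N>Mr/(6\epsilon\Lambda)$.

(c) By (9), the deviation never exceeds $3\epsilon\sum_t\Lambda_t$, which is at most $\sigma$ for small $\epsilon$. For experiments of bounded length, only finitely many $\Lambda_t$ enter this sum. ∎

Part (c) applies to every estimator based on one-step data, including TPR. To match part (b) with an upper bound, we introduce structural conditions on the nominal model.

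**Definition 5.8:** A *loop* at $x^\circ$ is a word with $\Phi_\omega(x^\circ)=x^\circ$. The model $h$ is *regular* if, for some $x^\circ$ in the interior of $\mathcal X$, the following hold.

1. Every state of $\mathcal X$ can be reached from $x^\circ$, and every state reachable from $\mathcal X$ can be steered to $x^\circ$, in a bounded number of steps.
2. $\partial_xh$ has a uniformly bounded inverse at the states reachable from $\mathcal X$.
3. The Jacobians $J_\omega(x^\circ)$ of the loops are *irreducible*: their only common invariant subspaces are $\{0\}$ and $\mathbb R^d$.

The last condition is automatic for $d=1$. In higher dimensions it requires the nonlinearity to couple the modes, as in the pendulum of Section VII.

**Theorem 5.9:** Let $h$ be regular and let $B,\sigma>0$ be sufficiently small. Then, as $\epsilon\to0$,

$$N^*(\epsilon)=\epsilon^{-p/s}\log^{O(1)}(1/\epsilon)\quad\text{if and only if}\quad\sup_t\Lambda_t=\infty .$$

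Otherwise $N^*(\epsilon)\ge C^{-1}\epsilon^{-p/s-1/2}$.

The proof uses one more lemma, whose first step is a standard argument in the theory of the joint spectral radius [19].

**Lemma 5.10:** Suppose that every state of $\mathcal X$ can be steered to an interior point $x^\circ$ and that $\partial_xh$ is invertible at the states reachable from $\mathcal X$. Suppose also that the loop Jacobians at $x^\circ$ are irreducible and unbounded. Then there are $B_0,\sigma_0>0$ such that Assumptions 2.2 and 2.3 hold, with common constants $L,T,\rho$, for all $f=h+g$ with $\|g\|_{C^2}\le B_0$ and all $\sigma\le\sigma_0$.

*Proof:* The loop Jacobians form a semigroup $\mathcal S$. The vectors $e$ with $\sup_{S\in\mathcal S}|Se|<\infty$ therefore form an invariant subspace. This subspace is proper because $\mathcal S$ is unbounded, so it is $\{0\}$.

Given $x\in\mathcal X$ and a unit vector $e$, steer $x$ to $x^\circ$. The image of $e$ is nonzero, so appending a suitable loop gives a word with $\Phi_\omega(x)=x^\circ$ and $|J_\omega(x)e|>4$. Choose $r>0$ with $x^\circ\in\mathcal X_{-3r}$. By continuity and compactness, there are finitely many words, of length at most some $T$, such that each pair $(x,e)$ has one with $\Phi_\omega(x)\in\mathcal X_{-2r}$ and $|J_\omega(x)e|\ge4$.

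For small $B_0$, the same word applied to $h+g$ ends in $\mathcal X_{-r}$ and expands $e$ by a factor of at least 3. Assumption 2.2 also holds with a common $L$. By (3), Assumption 2.3(i) holds with $\rho=\min\{r,L^{-2T}\}$. Part (ii) holds with $\sigma_0=\rho/5$. ∎

*Proof of Theorem 5.9:* If $\sup_t\Lambda_t<\infty$, apply Theorem 5.7(b). Otherwise, take any $x\in\mathcal X$ and any word $\omega$. By condition 1, $\omega$ can be completed to a loop with a prefix and a suffix of bounded length. By condition 2, the Jacobian $S$ of this loop satisfies $\|J_\omega(x)\|\le C\|S\|$. The loop Jacobians are thus unbounded. Since $f(D)\subset\mathcal X$ for small $B$, Lemma 5.10 and Theorem 5.2(b) give the upper bound. Theorem 5.7(a) gives the lower bound. ∎

## VI. Single Trajectories and Uncertainty Propagation

### A. Learning Without Resets

So far the learner could set the initial state. This can be replaced by letting the system come to rest and then applying known inputs.

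**Assumption 6.1:** There are no disturbances and $f$ is $L$-Lipschitz. Holding a known input for $t$ steps brings every reachable state within $A\alpha^t$ of an unknown state $x^\bullet$, where $A$ and $\alpha<1$ are known. There are known words $\omega(\xi)$, $\xi\in\mathcal X_\rho$, of length at most $T$, such that $\Phi_{\omega(\xi)}(x^\bullet)=\psi(\xi)$. Here $\psi$ is an unknown bijection of $\mathbb R^d$, and both $\psi$ and $\psi^{-1}$ are $L$-Lipschitz.

For instance, if $f(x,u)=\varphi(x)+u$ and $\omega(\xi)$ is the single input $\xi$, then $\psi$ is the translation by $\varphi(x^\bullet)$. In the coordinates $\xi$, the dynamics are

$$F(\xi,u)=\psi^{-1}\big(f(\psi(\xi),u)\big).$$

**Theorem 6.2:** Let Assumptions 2.1 and 6.1 hold, and let $F$ and $c\circ\psi$ satisfy Assumptions 2.2 and 2.3. Then Theorems 5.1 and 5.2 hold with $F$ in place of $f$, using one uninterrupted trajectory.

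*Proof:* To start an experiment at $\xi$, hold the resting input for $t$ steps and apply $\omega(\xi)$. In the new coordinates, the initial error is at most $L^{T+1}A\alpha^t$. This is below the tolerance $\eta^C$ of Theorem 5.1 for some $t=O(\log(1/\eta))$. That theorem does not require the output map to be known, so it applies with $O(\log(1/\eta))$ additional steps per experiment. The proof of Theorem 5.2 uses the experiments only through Theorem 5.1. ∎

Some ambiguity of coordinates is unavoidable when the initial state is unknown. For $|b|\le\sigma$, the system $f(x-b,u)+b$ has the trajectories $x_t+b$, which a biased state sensor cannot distinguish from $x_t$. The same gauge freedom appears in gate set tomography [20].

### B. Uncertainty Propagation

Let $\bar v=0$ and suppose that $\sup_D|\hat f-f|\le\epsilon$. Define $\hat x_{t+1}=\hat f(\hat x_t,u_t)$ with $\hat x_0=x_0$. As long as $(\hat x_t,u_t)\in D$, we have $|x_{t+1}-\hat x_{t+1}|\le L|x_t-\hat x_t|+\epsilon$, and therefore

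$$|x_t-\hat x_t|\le\epsilon L^t. \tag{10}$$

In the setting of Theorem 6.2, the same bound holds for the predictions $\hat\xi_t$. If $c(x)=x$, a query on $\hat\xi_t$ predicts the physical state within $9\sigma/8+\epsilon L^{t+1}$. Thus the part of the error that the sensor can corrupt is not propagated, while the part that is propagated can be made arbitrarily small.

### C. Control Policy

A task consists of an initial state $x_0$, an input set $\mathcal U'$ and constraint sets $\mathcal O_1,\dots,\mathcal O_H$, the last of which is the goal. Put $\mathcal O_0=\{x_0\}$ and assume that $\mathcal O_t\times\mathcal U'\subset D$ for $t<H$. The task has *margin* $\zeta\in(0,1]$ if some input sequence in $\mathcal U'$ gives $x_t+[-\zeta,\zeta]^d\subset\mathcal O_t$ for $t=1,\dots,H$. We plan by finding inputs in $\mathcal U'$ such that

$$\hat x_t+[-\zeta/2,\zeta/2]^d\subset\mathcal O_t,\qquad t=1,\dots,H. \tag{11}$$

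**Theorem 6.3:** Let $\hat f=h+\hat g$ be obtained from Theorem 5.2(b) or (c) with $\epsilon=\zeta L^{-H}/2$. With probability at least $1-\delta$, the following holds for all tasks with horizon $H$ and margin $\zeta$. Problem (11) is feasible, and each of its solutions keeps the true state in $\mathcal O_t$ for all $t\le H$. In case (c), learning takes at most $C(H+\log(1/\zeta))^C\log(1/\delta)$ time steps.

*Proof:* Work on the event $\sup_D|\hat f-f|\le\epsilon$. For inputs that achieve the margin, induction with (10) gives $|x_t-\hat x_t|\le\zeta/2$ and $\hat x_t\in\mathcal O_t$. These inputs therefore satisfy (11). For any solution of (11), the predicted state-input pairs lie in $D$, so (10) gives $x_t\in\mathcal O_t$. The cost follows from Theorem 5.2(c). ∎

The margin may be arbitrarily small compared with $\sigma$, and the sensor is not used during the task. For the squared exponential kernel, the cost of learning is polynomial in the horizon even though errors grow exponentially along it. Problem (11) is not convex in general.

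## VII. Examples

### A. A Scalar Threshold

Let $h(x,u)=\kappa\tanh x+u$ with $0<\kappa\le2$, $\mathcal X=\mathcal U=[-3,3]$ and $D=[-3,3]\times[-1,1]$. Every state can be steered to $0$ in one step, and every state of $\mathcal X$ can be reached from $0$ in one step. The reachable states lie in $[-5,5]$, where $\partial_xh$ is bounded below. Hence $h$ is regular, and $\Lambda_t=\kappa^t$. Table I lists the resulting regimes.

| Model | One-step data | Arbitrary experiments |
|---|---|---|
| $\kappa<1$ | impossible | impossible |
| $\kappa=1$ | impossible | at least $C^{-1}\epsilon^{-1-1/s}$ |
| $\kappa>1$ | impossible | $\epsilon^{-2/s}$ up to logarithms |

TABLE I: Time steps needed for uniform accuracy $\epsilon\to0$, for small fixed $B$ and $\sigma$.

### B. A Pendulum

Let $q_t$ be the angle from the upright position, with

$$q_{t+1}=q_t+\beta(q_t-q_{t-1})+\kappa\sin q_t+u_t,$$

where $0<\beta<1$, $\kappa>0$ and $0$ is interior to $\mathcal U$. For the state $(q_{t-1},q_t)$, the one-step Jacobian is the invertible matrix

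$$J(q_t)=\begin{bmatrix}0&1\\-\beta&1+\beta+\kappa\cos q_t\end{bmatrix}.$$

The matrix $J(0)$ has eigenvalues $0<\mu_-<1<\mu_+$ with eigenvectors $(1,\mu_\pm)$. The loop Jacobians at the origin are therefore unbounded.

For small $q\ne0$, the sequence of angles $0,0,q,0,0$ is a loop with Jacobian $J(0)J(q)J(0)$. A common invariant line would be an eigenline of $J(0)$ that is also preserved by $J(q)$. However, $J(q)$ maps $(1,\mu_\pm)$ to $\mu_\pm(1,\mu_\pm+\kappa(\cos q-1))$, so there is no such line. Lemma 5.10 thus applies to every box around the origin whose states can be steered to it. In particular, errors in the stable direction can also be measured at polylogarithmic cost.

## VIII. Conclusion

We showed that sensor noise and outliers cost only logarithmic factors when an unknown smooth system can amplify small differences between states. For regular systems, this happens exactly when the propagation of uncertainty is unbounded, which is also when accurate models are needed most. The results concern asymptotic rates: the initial search is exhaustive, and the exponent of the logarithm is large and depends on the system class. The experiments may also leave the operating region temporarily. Finally, we tolerate process disturbances only up to a power of the target accuracy, and it remains open whether that power can be taken equal to one.

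## References

[1] D. Papadimitriou and S. Sojoudi, "Control and uncertainty propagation in the presence of outliers by utilizing Student-t process regression," in *American Control Conference*, 2022.

[2] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," in *IEEE Conference on Decision and Control*, 2018.

[3] A. Lederer, J. Umlauft, and S. Hirche, "Uniform error bounds for Gaussian process regression with application to safe control," in *Advances in Neural Information Processing Systems*, 2019.

[4] A. Shah, A. G. Wilson, and Z. Ghahramani, "Student-t processes as alternatives to Gaussian processes," in *Artificial Intelligence and Statistics*, 2014.

[5] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer, "On uniform error bounds for kernel regression under non-Gaussian noise," *arXiv:2605.09757*, 2026.

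[6] A. Lahr, A. Scampicchio, J. Köhler, and M. N. Zeilinger, "Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function," *arXiv:2603.16481*, 2026.

[7] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, vol. 10, 1982.

[8] P. J. Huber, "Robust estimation of a location parameter," *Annals of Mathematical Statistics*, vol. 35, 1964.

[9] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," *arXiv:2407.14993*, 2024.

[10] D. F. Delchamps, "Extracting state information from a quantized output record," *Systems & Control Letters*, vol. 13, 1989.

[11] I. Daubechies and Ö. Yılmaz, "Robust and practical analog-to-digital conversion with exponential precision," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[12] S. Kimmel, G. H. Low, and T. J. Yoder, "Robust calibration of a universal single-qubit gate set via robust phase estimation," *Physical Review A*, vol. 92, 2015.

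[13] W. Horbelt and J. Timmer, "Asymptotic scaling laws for precision of parameter estimates in dynamical systems," *Physics Letters A*, vol. 310, 2003.

[14] G. Tran and R. Ward, "Exact recovery of chaotic systems from highly corrupted data," *Multiscale Modeling & Simulation*, vol. 15, 2017.

[15] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Information and Computation*, vol. 6, 2006.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, 2008.

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[18] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[19] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

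[20] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, "Gate set tomography," *Quantum*, vol. 5, 2021.
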